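# On the constraint horizon needed in linear quadratic stochastic MPC: a sharp two-thirds power law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Model Predictive Control (MPC) becomes cheaper when chance constraints are imposed on only the first $M$ predicted steps. We determine the worst-case order of $M$ needed for linear quadratic problems with tube-based tightening and no terminal ingredients, assuming viability and exponential cost controllability of the tightened problem. The answer depends on the margin $m$: the slack that the tightened constraints leave at the origin, relative to the size of the operating region. After $O(m^{-2/3})$ constrained steps, our bound on the average cost converges exponentially to the cost of the tube feedback, which is optimal for the LQR gain. Existing sublevel set arguments give $O(m^{-2})$. The exponent $2/3$ is sharp. We construct plants with fixed controllability constants and $O(\log(1/m))$ states on which every constraint horizon up to a constant multiple of $m^{-2/3}$ misses the optimal cost by any prescribed factor, from some initial state. For $m=0$, a single plant with 25 states does this for every constraint horizon. Neither the prediction horizon nor the choice of admissible tube gain removes these failures.

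## I. Introduction

Model Predictive Control (MPC) without terminal ingredients relies on a sufficiently long horizon for its guarantees. When state constraints are imposed on only part of the prediction, the designer needs to know how many constrained steps are enough. For nominal MPC, cost controllability answers questions of this kind. If every feasible state can be steered to the origin with a given overshoot and decay rate, those two numbers determine a sufficient horizon [2], [3].

Shortened constraint horizons were analyzed for nominal systems in [4], and stochastic MPC without terminal constraints in [5]. Do Nascimento, Bertolace, Papachristodoulou and Margellos [1] combine the two settings. They bound the average cost by $c_2/\alpha$ whenever a relaxed dynamic programming (RDP) index $\alpha$ is positive. Their constants describe the *optimal* prediction for each pair of horizons, and they expect a priori estimates to be available for linear quadratic problems [1, Remark III.1]. The standard route to such estimates, when controllability can be invoked only near the origin, is a sublevel set argument [6], [7], recently used also in [8]. It applies to nonlinear systems and requires a horizon proportional to the inverse square of the radius of that neighborhood.

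We find how far a priori guarantees can go for the linear quadratic scheme of [1], under viability and exponential cost controllability. If the tightened constraints leave a relative margin $m>0$ at the origin, then $O(m^{-2/3})$ constrained steps suffice. The proof averages many infeasible trajectories into a feasible one. We then show that this order is necessary for the actual closed-loop cost, in the worst case over plants and initial states. Finally, the case $m=0$, which [1] permits, can defeat all horizons at once. The controllability constants alone therefore do not determine a sufficient horizon for this scheme.

## II. Problem formulation

We use the linear quadratic setting of [1, Section III-C]. The plant is

$$x_{k+1}=Ax_k+Bu_k+GW_k,\qquad x_k\in\mathbb R^{n_x},\tag{1}$$

where the $W_k$ are independent and uniform on a box $\mathbf W$ centered at zero. The stage cost is $x^\top Qx+u^\top Ru$ with $Q,R\succ0$. We choose coordinates in which it equals $\ell(x,u)=\|(x,u)\|^2$.

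Inputs lie in a closed convex set $\mathcal U$. There are finitely many individual chance constraints

$$\mathbb P\{g_j(x_{k+1},x_k)\le0\mid x_k\}\ge1-\varepsilon,$$

with $g_j$ affine and $\varepsilon\in(0,1)$. Taking a quantile turns each of them into an affine inequality in $(x_k,u_k)$. Let $\mathcal Z_0$ be the closed convex set of pairs satisfying these inequalities and $u\in\mathcal U$.

Fix a tube gain $K$ with $A_K=A+BK$ Schur. The error sets are $E_0=\{0\}$ and $E_{i+1}=A_KE_i\oplus G\mathbf W=E_i\oplus A_K^iG\mathbf W$. The tightening used in [1], which is of the type introduced in [9], is

$$\begin{aligned}\mathcal Z_i&=\{(z,v):(z+e,v+Ke)\in\mathcal Z_0\ \ \forall e\in E_i\},\\ \mathcal U_i&=\{v:v+Ke\in\mathcal U\ \ \forall e\in E_i\}.\end{aligned}\tag{2}$$

These sets are closed, convex and decreasing in $i$.

A *trajectory from $x$* is a sequence $\omega_i=(z_i,v_i)$ with $z_0=x$ and $z_{i+1}=Az_i+Bv_i$. Up to an additive constant in the cost, the MPC problem with horizons $N>M\ge1$ is

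$$\begin{aligned}V_{M,N}(x)=\min\ &\sum_{i=0}^{N-1}\|\omega_i\|^2\quad\text{over trajectories from }x\\ \text{s.t. }\ &\omega_i\in\mathcal Z_i,\quad 0\le i<M,\\ &v_i\in\mathcal U_i,\quad M\le i<N.\end{aligned}\tag{3}$$

In the notation of [1], $M=N-\tilde N+1$. When (3) is feasible its minimizer is unique, and the controller applies its first input. Performance is measured by

$$\bar J_{M,N}(x_0)=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb E\,\ell(x_k,u_k).\tag{4}$$

We call $K$ *admissible* for $(M,N)$ if the zero trajectory is feasible in (3) at $x=0$. This is a standing requirement in [1].

**Assumption II.1 (Viability).** Problem (3) is feasible on a compact set $\mathcal X$, and the closed loop leaves $\mathcal X$ invariant for all disturbances. We write $\rho=\max_{x\in\mathcal X}\|x\|>0$.

**Assumption II.2 (Exponential cost controllability).** There are $C\ge1$ and $\sigma\in(0,1)$ such that from every $x\in\mathbb R^{n_x}$ there is an infinite trajectory with

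$$\|\omega_i\|\le C\sigma^i\|x\|,\qquad i\ge0.\tag{5}$$

If $x\in\mathcal X$, it can be chosen with $\omega_i\in\mathcal Z_i$ for all $i$.

Assumption II.2 involves neither the horizons nor the optimizer. Put

$$\gamma=\frac{C^2}{1-\sigma^2},\qquad \Gamma=\frac{C}{1-\sigma}.$$

Let $V_\infty(x)$ be the infimal cost of an infinite trajectory from $x$ with $\omega_i\in\mathcal Z_i$ for all $i$. On $\mathcal X$ we have $V_{M,N}(x)\le V_\infty(x)\le\gamma\|x\|^2$. We therefore do not need continuity of the value function, which [1] assumes in order to bound it.

Since the trajectories in (5) tend to zero, every $\mathcal Z_i$ contains the origin. The **margin** is the largest $m\in[0,1]$ such that every $\mathcal Z_i$ contains the ball of radius $m\rho$ about the origin. For fixed $K$ and $\mathcal X$, lowering $\varepsilon$ can only reduce the margin.

Our benchmark is the average cost of the unconstrained feedback $u=Kx$,

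$$J_K=\sum_{i\ge0}\mathbb E\,\|(A_K^iGW_0,\,KA_K^iGW_0)\|^2.$$

For the LQR gain $K^\star$, no policy has average cost below $J_{K^\star}$.

## III. Main results

All proofs are in Section V.

### A. Closed-loop upper bound

For $m>0$, define

$$M_0=(2\gamma+21\Gamma)\,m^{-2/3}.\tag{6}$$

**Proposition III.1 (Sufficient constraint horizon).** Let Assumptions II.1 and II.2 hold with $m>0$. Let $h$ be an integer with $\alpha:=1-5\gamma4^{-h}>0$. If $N>M\ge M_0+(4\gamma+1)h$, then

$$\bar J_{M,N}(x_0)\le J_K/\alpha\qquad\text{for all }x_0\in\mathcal X.\tag{7}$$

For $K=K^\star$, the controller is thus within a factor $1/\alpha$ of the best policy.

The usual RDP argument follows the optimal prediction up to some step $j$ and then switches to a decaying trajectory. Here that trajectory would have to satisfy $\mathcal Z_j,\mathcal Z_{j+1},\dots$, and Assumption II.2 does not provide this. One can wait until $\|z_j\|\le m\rho/C$, as in [6] and [7, Theorem 5]. The resulting bound on the waiting time is about $\gamma C^2m^{-2}$.

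We instead average over many switching times. Convex combinations of feasible and stabilizing trajectories already appear in [6]. The additional step here is to use geometrically increasing weights, so that each switch creates the slack needed by the next.

Let $\omega_i=(z_i,v_i)$ solve (3) at $x\in\mathcal X$, and define

$$F_j=V_\infty(x)-\sum_{i<j}\|\omega_i\|^2,\qquad i_0=\left\lceil\frac{\ln(2C/m)}{1-\sigma}\right\rceil.$$

**Lemma III.1 (Averaged switching).** Let Assumption II.2 hold with $m>0$, and let $\eta>0$. Suppose that $i_0\le j_1<\dots<j_L<M$ and $\|z_{j_l}\|\le\eta\|x\|$ for all $l$. Then

$$F_{j_L}\le\gamma\left(\eta^2+e^{-mL/(2\Gamma\eta)}\right)\|x\|^2.$$

The lemma explains the exponent. At most $\gamma/\eta^2$ predicted states exceed the level $\eta\|x\|$, and on the order of $\eta/m$ states below that level are needed. The two counts balance at $\eta=m^{1/3}$. Repeating the argument at decreasing levels gives the following estimate.

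**Lemma III.2.** Let Assumption II.2 hold with $m>0$, and let $h\ge0$ be an integer. If $N>M\ge M_0-1+(4\gamma+1)h$, then

$$V_\infty(x)-V_{M,N}(x)\le5\gamma4^{-h}\|x\|^2\qquad\text{for all }x\in\mathcal X.$$

### B. Lower bounds on the constraint horizon

**Proposition III.2 (The exponent is sharp).** There are absolute constants $\beta_1,\beta_2>0$ with the following property. For all integers $H\ge2$ and $d\ge1$, there are a problem with $n_x\le\beta_1\ln H$ states and $2d$ disturbance components, and a compact set $\mathcal X$, such that for every $\varepsilon\in(0,1)$:

- (a) For $K=K^\star$, Assumption II.2 holds with $C=2^{13}$ and $\sigma=1/2$, and $m\ge\beta_2H^{-3/2}$.
- (b) From every state in $\mathcal X$, a feedback satisfying all constraints attains the optimal average cost $J_{K^\star}=1/(3d)$.
- (c) Assumption II.1 holds for all $N>M\ge1$ and all admissible gains.
- (d) For every $M\le H$ there is $x_0\in\mathcal X$ such that $\bar J_{M,N}(x_0)\ge15$ for every $N>M$ and every admissible gain.

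Fix $C\ge2^{13}$, $\sigma\in[1/2,1)$ and any target ratio greater than one. Consider the viable problems that satisfy Assumption II.2 for $K^\star$ with margin at least $m$. Proposition III.1 reaches the target on all of them with $M=O(m^{-2/3})$. Conversely, take $H=\lfloor(\beta_2/m)^{2/3}\rfloor$ and $d$ large in Proposition III.2. On that problem, every $M\le H$ has worst-case cost ratio at least $45d$. **The worst-case constraint horizon is therefore $\Theta(m^{-2/3})$ as $m\to0$.** This remains true if both horizons and the admissible gain are tuned to the plant.

At zero margin, one plant defeats all horizons.

**Proposition III.3 (Zero margin).** For every $d\ge1$, there are a problem with 25 states, 17 inputs and $2d$ disturbance components, and a compact set $\mathcal X$, with the following properties for every $\varepsilon\in(0,1)$. For $K=K^\star$, Assumption II.2 holds with $C=2^{13}$, $\sigma=1/2$ and $m=0$. Statements (b) and (c) above hold, and (d) holds for **every** $M\ge1$.

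**Remark III.1.** These results do not contradict [1], whose bound is conditional on $\alpha>0$. They show that this condition can be unattainable. For $K=K^\star$, problem (3) in our examples does not depend on $d$, while the error covariances are proportional to $1/d$. At the horizons in (d), no bound proportional to these covariances can hold with a finite factor determined by (3).

### C. Construction of the plants

Both examples share one structure. Set $\delta=2^{-11}$ and $\Lambda=5/\delta$. Let $\mathbb H$ be a Euclidean space and $\Theta$ a linear map on it with $\|\Theta\|\le1$. Let $s\in(0,1/6]$ and $\mu\ge0$.

The state is $x=(p,y,\xi,\zeta)$, with $p,y\in\mathbb H$ and $\xi\in\mathbb R^2$. The input $u$ contains $a,b,r\in\mathbb H$ and $\pi\in\mathbb R^2$. The dynamics are

$$\begin{aligned}p^+&=4a,& y^+&=\Theta y-r+s(p-a-\delta b),\\ \zeta^+&=u,& \xi^+&=\tfrac12(\bar W_1+\bar W_2,\ \bar W_1-\bar W_2).\end{aligned}\tag{8}$$

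Here $\mathbf W=[-1,1]^{2d}$, and $\bar W_1,\bar W_2$ are the means of the first and last $d$ components. Thus $\xi^+$ ranges over $\Xi=\{|\xi_1|+|\xi_2|\le1\}$, and $\mathbb E\|\xi^+\|^2=1/(3d)$.

Since $\zeta^+=u$, every affine inequality in $(x,u)$ can be written as $g(x^+,x)\le0$ with no dependence on the new disturbance. For every $\varepsilon$, the corresponding chance constraint is the inequality itself. We specify chance constraints in this form.

The common input constraints are

$$\|a\|\le1,\qquad\|(a,b,r)\|\le\Lambda(\pi_1+\pi_2+\mu),\tag{9}$$

and the common chance constraints are

$$\pi_l\pm\xi_l\le1+\mu,\qquad l=1,2.\tag{10}$$

The operating region is

$$\mathcal X=\{\|p\|\le4,\ \|y\|\le1,\ \xi\in\Xi,\ \|\zeta\|\le\Lambda+1\},$$

so $\rho\le2\Lambda$.

One may read $p$ as a backlog. It can be postponed through $a$, removed at a high price through $b$, or passed to $y$, where $r$ could later clear it cheaply. The actuators draw on two supplies $\pi_1,\pi_2$. Their total capacity is always at least one, but no linear gain can follow its random split. This is an instance of the known gap between affine and nonlinear policies [11]. The prediction therefore sees almost no actuation after its first step.

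The direction of $p$ encodes when its contents would reach a constraint on $y$. If this happens exactly at the end of the constraint horizon, postponing appears to remove the violation. The controller then postpones forever.

**Plant 1 (for Proposition III.2).** Let $n=\lceil2\delta^{-2}\ln(2H)\rceil$. We may assume $H\ge72n$. This holds for all $H$ above an absolute constant, and smaller $H$ are then covered by adjusting $\beta_1,\beta_2$. Set

$$\mathbb H=\mathbb R^{2n},\qquad s=H^{-1/2},\qquad\mu=\frac{\delta s}{6\Lambda H},$$

so that $6s\le(2n)^{-1/2}$. Let $\Theta$ be block diagonal with planar rotations through angles $\phi_1,\dots,\phi_n$. Put $c_0=n^{-1/2}(1,0,\dots,1,0)^\top$ and $c_j=\Theta^{-j}c_0$. Choose the angles so that

$$|c_i^\top c_j|\le\delta,\qquad0\le i<j<H.\tag{11}$$

Such angles exist. Indeed, $c_i^\top c_j=n^{-1}\sum_l\cos((j-i)\phi_l)$. For independent uniform angles, Hoeffding's inequality bounds the failure probability for each of the $H-1$ differences by $2e^{-n\delta^2/2}\le1/H$.

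Add the following chance constraints, for $0\le j<H$:

$$c_j^\top a\ge-\delta,\qquad c_j^\top(\Theta y-r)\ge-s,\qquad c_0^\top y^+\le s,\qquad\|y^+\|_\infty\le(2n)^{-1/2}.\tag{12}$$

**Plant 2 (for Proposition III.3).** Let $\mathbb H$ be the symmetric $2\times2$ matrices with the Frobenius norm. Set $s=1/8$, $\mu=0$ and

$$\Theta Y=SYS^\top,\qquad S=\frac14\begin{pmatrix}1&-1\\0&1\end{pmatrix},\qquad\chi(Y)=Y_{22}-Y_{11}.$$

Then $\|\Theta\|\le1/4$. Include two further inputs $o_1,o_2\in\mathbb H$. Add the input constraints $a,b,r,o_1,o_2\succeq0$ and the chance constraints

$$o_1=p-a-\delta b,\qquad o_2=\Theta y-r,\qquad\chi(y^+)\le0,\tag{13}$$

with each scalar equality written as two inequalities. In $\mathcal X$, require also $p,y\succeq0$. There are 17 inputs and $3+3+2+17=25$ states.

**Lemma III.3.** Both plants have the following properties.

- (i) Statements (b) and (c) of Proposition III.2 hold. Assumption II.2 holds for $K^\star$ with $C=2^{13}$ and $\sigma=1/2$.
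- (ii) For any gain, every feasible trajectory of (3) has $\|(a_i,b_i,r_i)\|\le3\Lambda\mu$ for $1\le i<M$.
- (iii) Suppose a feasible trajectory from $x$ has $b_0=\hat b$ and costs at most $\|x\|^2+2\|\hat b\|^2+72$. Then the optimizer satisfies $\|b_0^\star\|\le\|\hat b\|+6$.

**Remark III.2.** The tightening causes these failures. If $\mathbf W=\{0\}$, the reset trajectory of Section V-D is feasible from every predicted state $z_j$ with $j\le M$. Hence $F_j\le\gamma\|\omega_j\|^2=\gamma(F_j-F_{j+1})$, which gives the classical estimate $V_\infty-V_{M,N}\le\gamma(1-1/\gamma)^M\|x\|^2$. Without disturbances, a constraint horizon independent of $H$ therefore gives $\alpha>0$ for both plants.

## IV. Conclusion

Under viability and exponential cost controllability, the linear quadratic scheme of [1] needs $\Theta(m^{-2/3})$ constrained steps in the worst case. At zero margin, no number of steps need suffice. The lower bounds use several chance constraints, a convex but non-polyhedral input set, and an initial state that depends on $M$. Their constants were not optimized, and the sharp dependence on $C$ and $\sigma$ remains open.

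## V. Appendix

Lemmas III.1 and III.2 are trivial at $x=0$. In their proofs we divide all trajectories and constraint sets by $\|x\|$. Thus $\|x\|=1$, and every $\mathcal Z_i$ contains the ball of radius $m$.

### A. Proof of Lemma III.1

Let $\omega^{(0)}$ be the feasible trajectory from $x$ given by Assumption II.2. For $i\ge i_0$ it satisfies $\|\omega_i^{(0)}\|\le Ce^{-(1-\sigma)i}\le m/2$.

For $1\le l\le L$, let $\omega^{(l)}$ agree with $\omega$ before step $j_l$ and then follow a trajectory from $z_{j_l}$ satisfying (5). These trajectories may violate the constraints.

Put $\theta=\min\{1,m/(2\Gamma\eta)\}$. With the convention $0^0=1$, define

$$\tau_l=(1-\theta)^{L-l},\qquad\lambda_0=\tau_0,\qquad\lambda_l=\theta\tau_l\quad(1\le l\le L).$$

Then $\lambda_0+\dots+\lambda_l=\tau_l$ and $\tau_L=1$. By linearity, $\hat\omega=\sum_{l=0}^L\lambda_l\omega^{(l)}$ is a trajectory from $x$.

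We show that $\hat\omega_i\in\mathcal Z_i$ for all $i$. For $i<j_1$, it is a convex combination of $\omega_i$ and $\omega_i^{(0)}$, which both lie in $\mathcal Z_i$. Otherwise let $k$ be the largest index with $j_k\le i$. Then $\hat\omega_i=(1-\tau_k)\omega_i+\psi_i$, where $\psi_i=\sum_{l=0}^k\lambda_l\omega_i^{(l)}$. Since the $j_l$ are distinct,

$$\|\psi_i\|\le\lambda_0\frac m2+\sum_{l=1}^k\theta\tau_l\,C\sigma^{i-j_l}\eta\le\tau_k\left(\frac m2+\theta\Gamma\eta\right)\le\tau_km.$$

If $k=L$, the term containing $\omega_i$ is absent, so $\hat\omega_i$ lies in the ball of radius $m$. If $k<L$, then $i<M$, and $\hat\omega_i$ is a convex combination of $\omega_i\in\mathcal Z_i$ and a point of that ball. In both cases $\hat\omega_i\in\mathcal Z_i$.

The trajectory $\omega^{(0)}$ costs at most $\gamma$. Each other $\omega^{(l)}$ costs at most $\sum_{i<j_L}\|\omega_i\|^2+\gamma\eta^2$. Convexity of the cost gives

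$$V_\infty(x)\le\lambda_0\gamma+\sum_{i<j_L}\|\omega_i\|^2+\gamma\eta^2.$$

Finally, $\lambda_0\le e^{-mL/(2\Gamma\eta)}$. This includes the case $\theta=1$, where $\lambda_0=0$. ∎

### B. Proof of Lemma III.2

Put $\nu=m^{-2/3}$. For $j\ge0$, define

$$\eta_j=m^{1/3}2^{-j},\qquad f_j=8^{-j}+4\eta_j^2,\qquad L_j=\left\lceil2\Gamma\nu2^{-j}(j+1)\ln8\right\rceil.$$

Note that $\eta_j/m=\nu2^{-j}$ and $f_j/\eta_j^2=\nu2^{-j}+4$. Set

$$t_0=i_0,\qquad t_{j+1}=t_j+\lfloor\gamma f_j/\eta_j^2\rfloor+L_j.$$

Using $\sum_j2^{-j}=2$, $\sum_j(j+1)2^{-j}=4$ and $8\ln8<17$, we obtain

$$t_h\le i_0+(2\gamma+17\Gamma)\nu+(4\gamma+1)h.$$

Since $\ln(2C)\le C$ and $\ln(1/m)\le\nu$, we also have $i_0+1\le2+\Gamma+\Gamma\nu\le4\Gamma\nu$. Hence $t_h\le M$.

We prove by induction that $F_{t_j}\le\gamma f_j$ for $j\le h$. The sequence $F_i$ is nonincreasing and $F_0\le\gamma$, which settles $j=0$. Suppose the claim holds for some $j<h$. Since $V_{M,N}\le V_\infty$,

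$$\sum_{i=t_j}^{N-1}\|\omega_i\|^2\le F_{t_j}\le\gamma f_j.$$

Thus at most $\lfloor\gamma f_j/\eta_j^2\rfloor$ indices in $[t_j,t_{j+1})$ have $\|z_i\|>\eta_j$. At least $L_j$ indices remain, and Lemma III.1 gives

$$F_{t_{j+1}}\le\gamma\left(\eta_j^2+8^{-(j+1)}\right)=\gamma f_{j+1}.$$

Therefore $V_\infty(x)-V_{M,N}(x)=F_N\le\gamma f_h\le5\gamma4^{-h}$. ∎

### C. Proof of Proposition III.1

We use the standard shifted candidate [9], [10]. Let $\omega$ solve (3) at $x\in\mathcal X$, and let $x^+=z_1+GW$. The sequence

$$\omega_{i+1}+(A_K^iGW,\ KA_K^iGW),\qquad0\le i\le N-2,$$

is a trajectory from $x^+$. It is feasible for the horizons $(M-1,N-1)$, because $E_i+A_K^iGW\subseteq E_{i+1}$.

Write $U=V_{M-1,N-1}$. Since $\mathbb EW=0$, the cross terms in the cost vanish in expectation, so

$$\mathbb E[U(x^+)\mid x]\le V_{M,N}(x)-\ell(x,v_0)+J_K.$$

Lemma III.2, applied to $(M-1,N-1)$, gives

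$$V_{M,N}(x)\le V_\infty(x)\le U(x)+(1-\alpha)\ell(x,v_0).$$

Combining the two yields the RDP inequality

$$\mathbb E[U(x^+)\mid x]-U(x)\le-\alpha\,\ell(x,v_0)+J_K.$$

The closed loop stays in $\mathcal X$, where $0\le U\le\gamma\rho^2$. As in [1, Proposition III.1], taking expectations and summing gives $\alpha\sum_{k<T}\mathbb E\,\ell(x_k,u_k)\le\gamma\rho^2+TJ_K$. This proves (7). ∎

### D. Proof of Lemma III.3

*(i)* For $\xi\in\Xi$, let $\hat\pi=(1-|\xi_1|,|\xi_1|)$. Its entries are nonnegative, sum to one, and satisfy $\hat\pi_l+|\xi_l|\le1$. Define the *reset input* at $x\in\mathcal X$ by

$$a=0,\qquad b=p/\delta,\qquad r=\Theta y,\qquad\pi=\Lambda^{-1}\|(b,r)\|\,\hat\pi,$$

with $o_1=o_2=0$ in Plant 2. It gives $p^+=y^+=0$. Since $\|(b,r)\|\le4/\delta+1\le\Lambda$, it satisfies all constraints, and $\|u\|\le\Lambda+1$.

The *reset trajectory* applies this input and then zero inputs. At step 1 only $\zeta$ can be nonzero, and from step 2 on everything vanishes. No constraint involves the current value of $\zeta$. The reset trajectory is therefore feasible in (3) for every admissible gain, and its cost is $\|x\|^2+2\|u\|^2$.

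Every trajectory with first input $u_0$ costs at least $\|x\|^2+2\|u_0\|^2$, because $N\ge2$ and $\zeta_1=u_0$. Comparison with the reset shows that the MPC input gives $\|\zeta^+\|\le\Lambda+1$. Also $\|p^+\|\le4$ and $\xi^+\in\Xi$.

In Plant 1, (12) gives $\|y^+\|\le1$. In Plant 2, (13) gives $0\preceq o_1\preceq p$ and $0\preceq o_2\preceq\Theta y$. There $y^+=o_2+so_1\succeq0$ has norm at most $1/4+1/2$, and $p^+\succeq0$. This proves (c).

The LQR gain has the form $K^\star=-(I+B^\top PB)^{-1}B^\top PA$. In (8) we have $AG=0$, so $K^\star G=0$ and $E_i=G\mathbf W$ for $i\ge1$. Hence $J_{K^\star}=1/(3d)$. Moreover, the only effect of tightening with $K^\star$ is to replace (10), for $i\ge1$, by

$$\pi_l\pm\xi_l\le\mu.\tag{14}$$

So $K^\star$ is admissible for all horizons.

The reset trajectory has $\|\omega_0\|\le3\|x\|/\delta$ and $\|\omega_1\|\le2\|x\|/\delta$. For $x\notin\mathcal X$, the same bounds hold with $\pi=0$. This proves Assumption II.2 with $C=4/\delta=2^{13}$ and $\sigma=1/2$.

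Used as a feedback, the reset makes $p$, $y$, $\zeta$ and $u$ vanish after two steps. Its average cost is $\mathbb E\|\xi^+\|^2=1/(3d)$, which proves (b).

*(ii)* Let $(z,v)\in\mathcal Z_i$ with $i\ge1$, and fix $l$. The symmetric set $E_i\supseteq G\mathbf W$ contains a vector $e$ whose $\xi_l$ component is one. Let $t$ be the $\pi_l$ component of $Ke$. Applying (10) with the plus sign at $e$ and with the minus sign at $-e$ gives

$$\pi_l+t+\xi_l+1\le1+\mu,\qquad\pi_l-t-\xi_l+1\le1+\mu.$$

Adding them yields $\pi_l\le\mu$. The claim follows from (9).

*(iii)* The optimal cost is at least $\|x\|^2+2\|b_0^\star\|^2$. Hence $\|b_0^\star\|^2\le\|\hat b\|^2+36$. ∎

### E. Proof of Proposition III.2

Take Plant 1. Every pair with $\|(x,u)\|\le\mu/2$ satisfies (9), (12) and (14). For $K^\star$, the margin therefore obeys

$$m\ge\frac{\mu}{4\Lambda}=\frac{\delta}{24\Lambda^2}H^{-3/2}.$$

The state dimension is $10n+4=O(\ln H)$. By Lemma III.3, only (d) remains.

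Fix $M\le H$, $N>M$ and an admissible gain. Write $c=c_{M-1}$. We show that the nonempty set

$$\mathcal B_M=\{x\in\mathcal X:\ c^\top p\ge4-1/32\}$$

is invariant for the closed loop. The stage cost exceeds 15 on this set, so invariance proves (d).

Let $x\in\mathcal B_M$, and put $\kappa=c^\top p$ and $p_\perp=p-\kappa c$. Then $\|p_\perp\|^2\le16-(4-1/32)^2\le1/4$.

*Step 1: small inputs have a small effect.* Start $(p,y)$ at zero and apply at most $H$ inputs with $\|(a,b,r)\|\le3\Lambda\mu$. Then $\|p\|\le12\Lambda\mu$, and each step increases $\|y\|$ by at most $3\Lambda\mu(1+s(5+\delta))\le6\Lambda\mu$. Throughout these steps,

$$\|y^+\|\le\delta s,\qquad\|\Theta y-r\|\le\delta s.\tag{15}$$

This also bounds the tightening. For $i<M$ and $e\in E_i$, admissibility gives $\pm Ke\in\mathcal U$. Adding the two instances of the second inequality in (9) shows that the $(a,b,r)$ part of $Ke$ has norm at most $\Lambda\mu$. Each $e\in E_i$ is reached from zero by the error dynamics through $E_0,\dots,E_i$, and the disturbance does not enter $(p,y)$ directly. So (15) holds at $(e,Ke)$.

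Consequently, for $1\le i<M$, a pair $(z,0)$ with $\xi=0$ belongs to $\mathcal Z_i$ whenever it satisfies the last three constraints in (12) with slack $\delta s$. The other constraints involve only $(\xi,u)$ and hold by admissibility.

*Step 2: a consequence of feasibility.* Consider any feasible trajectory from $x$. By linearity, Lemma III.3(ii) and (15),

$$\left\|y_M-\Theta^{M-1}y_1-4s\,\Theta^{M-2}a_0\right\|\le\delta s,$$

where the term in $a_0$ is absent if $M=1$. Using $c_0^\top\Theta^j=c_j^\top$ and (12),

$$s\ge c_0^\top y_M\ge-s+s\left(\kappa-c^\top a_0-\delta c^\top b_0\right)-4\delta s-\delta s.$$

Hence

$$c^\top a_0\ge\kappa-2-5\delta-\delta\|b_0\|.\tag{16}$$

*Step 3: a postponing candidate.* At step 0, choose

$$a=c,\qquad\delta\hat b=(\kappa-3+5\delta)c,\qquad r=\Theta y+sc,\qquad\pi=\hat\pi.$$

This satisfies (9), (10) and the first two constraints in (12). Use zero inputs at steps $1,\dots,M-1$. Then $p_1=4c$, the later $p_i$ vanish, and

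$$y_i=s\left(\Theta^{i-1}p_\perp+(1-5\delta)c_{M-i}+4c_{M-i+1}\right),\qquad1\le i\le M,$$

with the last term absent for $i=1$. By (11) and $c^\top p_\perp=0$,

$$\begin{aligned}\|y_i\|&\le5.5\,s&&(1\le i\le M),\\ c_j^\top\Theta y_i&\ge-(\tfrac12+5\delta)s&&(1\le i<M,\ 0\le j<H),\\ c_0^\top y_i&\le(\tfrac12+5\delta)s&&(1\le i<M),\\ c_0^\top y_M&\le(1-\delta)s.\end{aligned}$$

Since $6s\le(2n)^{-1/2}$, these bounds verify the remaining constraints at step 0. They also give the slack required by Step 1 at steps $1,\dots,M-1$.

At step $M$, choose $a=b=0$, $r=\Theta y_M+sp_M$ and $\pi=(1,0)$. Here $\|r\|\le5.5s\le1$, also when $M=1$. By (9), adding this input to any point of $\mathcal U$ gives a point of $\mathcal U$. Since $0\in\mathcal U_M$, the input lies in $\mathcal U_M$. It sets $p$ and $y$ to zero, and we use zero inputs afterwards.

The candidate is feasible. Its cost in excess of $\|x\|^2+2\|\hat b\|^2$ is at most

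$$2(1+2+1)+16+(5.5)^2Hs^2+4<72.$$

The four terms account for the other inputs at step 0, for $p_1$, for the $y_i$, and for the input at step $M$. Inputs are counted twice because of $\zeta$.

*Step 4: invariance.* Lemma III.3(iii) gives $\delta\|b_0^\star\|\le\kappa-3+11\delta$. By (16), $c^\top a_0^\star\ge1-16\delta$. Thus, for every disturbance,

$$c^\top p^+\ge4-64\delta=4-1/32.$$

Since $x^+\in\mathcal X$ by (c), we conclude that $x^+\in\mathcal B_M$. ∎

### F. Proof of Proposition III.3

Take Plant 2. The equalities in (13) imply $m=0$. By Lemma III.3, it remains to prove (d) for all $M$.

For integers $j$, define the rank-one matrices of unit norm

$$P_j=\frac1{1+j^2}\begin{pmatrix}j^2&j\\j&1\end{pmatrix}.$$

The matrix $\Theta P_j$ is a positive multiple of $P_{j-1}$. Moreover,

$$\chi(P_0)>0,\qquad\chi(P_1)=0,\qquad\chi(P_j)<0\quad(j\ge2).\tag{17}$$

Fix $N>M\ge1$ and an admissible gain. We show that

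$$\mathcal B_M=\{x\in\mathcal X:\ y=0,\ p=\kappa P_{M-1},\ 4-1/32\le\kappa\le4\}$$

is invariant. Let $x\in\mathcal B_M$.

*Step 1: a consequence of feasibility.* Consider any feasible trajectory from $x$. At step 0, (13) gives $r+o_2=0$, so $r=o_2=0$. It also gives $a+\delta b+o_1=\kappa P_{M-1}$. Positive semidefinite summands of a rank-one matrix are nonnegative multiples of it, so $a$, $b$ and $o_1$ are nonnegative multiples of $P_{M-1}$.

By Lemma III.3(ii), $a_i=b_i=r_i=0$ for $1\le i<M$. In terms of the inputs at step 0,

$$y_M=s\,\Theta^{M-1}o_1+4s\,\Theta^{M-2}a,$$

with the second term absent if $M=1$. The first term is a nonnegative multiple of $P_0$, and the second is a multiple of $P_1$. By (17), the constraint $\chi(y_M)\le0$ forces $o_1=0$. Therefore

$$y^+=0,\qquad a_0=(\kappa-\delta\|b_0\|)P_{M-1}.\tag{18}$$

*Step 2: a postponing candidate.* At step 0, take $a=P_{M-1}$, $\delta\hat b=(\kappa-1)P_{M-1}$ and $\pi=\hat\pi$, with the other inputs zero. This satisfies all constraints. At steps $1\le i<M$, take $o_1=p_i$ and $o_2=\Theta y_i$, with the other inputs zero. From step $M$ on, use zero inputs. Then $p_1=4P_{M-1}$, the later $p_i$ vanish, $y_1=0$, and

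$$y_{i+1}=\tfrac12\Theta^{i-1}P_{M-1},\qquad i\ge1.$$

For $1\le i<M$, the matrix $y_{i+1}$ is a positive multiple of $P_{M-i}$, so $\chi(y_{i+1})\le0$. The pair at such a step satisfies the homogeneous constraints (13), has $o_1,o_2\succeq0$, and has $a,b,r,\pi,\xi$ equal to zero. Adding it to any point of $\mathcal Z_0$ therefore gives a point of $\mathcal Z_0$. Since $0\in\mathcal Z_i$, the pair lies in $\mathcal Z_i$, and the candidate is feasible.

Its cost in excess of $\|x\|^2+2\|\hat b\|^2$ is at most $4+16+32+1<72$. These terms account for $(a_0,\pi_0)$, for $p_1$, for $o_1$ at step 1, and for the geometrically decaying $y$ and $o_2$.

*Step 3: invariance.* Lemma III.3(iii) gives $\delta\|b_0^\star\|\le\kappa-1+6\delta$. By (18) and (9), $a_0^\star=tP_{M-1}$ with $1-6\delta\le t\le1$. Thus $y^+=0$ and $p^+=4tP_{M-1}$, where $4-1/32\le4t\le4$. Together with (c), this gives $x^+\in\mathcal B_M$ for every disturbance.

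The stage cost exceeds 15 on $\mathcal B_M$, so $\bar J_{M,N}(x_0)\ge15$ for every $x_0\in\mathcal B_M$. ∎
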